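\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\renewcommand{\phi}{\varphi}
\newcommand{\imp}{\rightarrow}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\proj}{{\upharpoonright}}
\newcommand{\up}{{\uparrow}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\gen}{\mathsf{gen}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\Kw}{\mathit{Kw}}
\newcommand{\ml}{\models_{ml}}
\newcommand{\lang}{\mathcal L}
\newcommand{\CC}{\mathcal C}

\begin{document}

\title{A Decidable Logic of Asynchronous Knowledge\\ on Open Models}
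\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When true announcements are broadcast and each agent reads them at her own pace, an agent's knowledge must allow for all announcements that she has not yet received. As these may themselves be about knowledge, the semantics is circular. We solve its clauses, with no restriction on the announced formulas, on the class of \emph{open} models. The setting is that of countable S5 models, finitely many agents and infinitely many atoms. Every pointed model is bisimilar to an open one with respect to any given finite set of atoms. The solution is \emph{local}: truth is invariant under bisimulation for the atoms that occur in the formula and the history. We show that every local solution, on any class that represents all models in this sense, gives the same logic. In this logic every formula is effectively equivalent, at the empty history, to a formula of multi-agent S5. The logic has a complete axiomatization with finitary rules, it is decidable, and it conservatively extends the S5 logic of asynchronous belief of Balbiani, van Ditmarsch and Fern\'andez Gonz\'alez.
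\end{abstract}

\section{Introduction}

Can the knowledge of an agent be defined, and computed, if it has to allow for every true message that may be under way without her having seen it? In distributed computing an agent knows a proposition if it holds in all executions compatible with her local state \cite{CM,HM,FHMV}. These include executions in which other agents have received any number of messages that have not reached her. In public announcement logic \cite{Plaza} messages are delivered at once, but they are formulas, and can be sent only if they are true. Combining the two leads to a circle. Which executions are possible depends on which formulas are true, and which knowledge formulas are true depends on which executions are possible.

Knight, Maubert and Schwarzentruber \cite{KMS} identified this circle and broke it in two cases: when the initial model is a finite tree, and when announcements come from an existential fragment. Balbiani, van Ditmarsch and Fern\'andez Gonz\'alez \cite{BDF} avoid it by changing the epistemic notion. In their logic $AA$ an agent disregards the messages that she has not received. She then has beliefs, which may be false. In return, $AA$ reduces to basic modal logic, is completely axiomatized, and is decidable. Later work on quantification over histories \cite{BDF20} and on validity after arbitrary histories \cite{BDL} keeps this notion. In \cite[Section 5.2]{BDF} the authors write down the clause for knowledge proper, note that it is not well-founded, and ask for a logic based on it. They also raise the possibility that such a logic is undecidable, since the clause quantifies over announcements, and arbitrary public announcement logic \cite{APAL} is undecidable \cite{FD}.

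We obtain a logic for that clause which has all three properties of $AA$. The clause is unchanged and every formula may be announced. What we restrict is the class of initial models. An example explains how and why.

Suppose that Anne and Bill are both ignorant about $p$, and that this is common knowledge. The usual model has two states. Could a message be under way that, once both have read it, tells Bill that $p$ but leaves Anne in doubt? In the two-state model this is impossible, because the two start from the same information. But suppose that there is a further fact $q$, and that Bill happens to know whether $p$ and $q$ have the same value. This changes nothing in the Kripke description of their knowledge about $p$, at any order. Yet announcing $q$ now has exactly the effect described. So the two-state model, read literally, lets Anne rule out such a message only because the modeller did not mention $q$.

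We therefore ask for a \emph{local} semantics: two states that are bisimilar for the atoms in a formula and a history should agree on that formula after that history. The example shows that this cannot be had on all models at once. It is enough to have it on an \emph{adequate} class, one that contains a bisimilar counterpart of every pointed model for every finite set of atoms. Any model that one draws can then be read as a partial description of a member of the class, and by locality it does not matter of which member. We use the class of \emph{open} models, in which every consistent hypothesis about further facts is true of some atoms. For countable S5 models, finitely many agents and infinitely many atoms we prove the following.
\begin{enumerate}
\item The open models form an adequate class, and on it the circular clauses have a local solution (Proposition~\ref{prop.open}, Theorem~\ref{thm.exist}).
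\item All local solutions on all adequate classes are restrictions of a single interpretation (Theorem~\ref{thm.unique}). So they have the same logic, which we call $AK$.
\item At the empty history every formula is effectively equivalent in $AK$ to a formula of multi-agent S5. The logic $AK$ has a complete axiomatization with finitary rules and is decidable (Theorem~\ref{thm.ax}).
\item Belief is definable in $AK$, which conservatively extends $AA$ on S5 models (Corollary~\ref{cor.cons}).
\end{enumerate}
We make no claim about solutions that are not local. In particular we do not settle decidability for the literal reading of the clauses on all models, or on finite ones.

The proof first replaces announcements by their possible effects, which removes the circle. It then has to deal with the fact that arbitrarily many messages may be unreceived, and that each can say how far every agent has read. We summarize such a situation by one of finitely many types, chosen so that a further message can be matched without lowering the rank of the type. This bounds the number of unreceived messages that matter. Their contents can then be written with fresh atoms, and those atoms can be eliminated.

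Section~\ref{sec.syntax} gives the syntax. Section~\ref{sec.sem} gives the semantics and proves existence and uniqueness. Section~\ref{sec.ax} contains the reduction, the axiomatization and decidability. Section~\ref{sec.comp} compares $AK$ with asynchronous belief and with logics of quantified announcements. Longer proofs are in the Appendix.

\section{Syntax}\label{sec.syntax}

\subsection{Language}

Fix a finite nonempty set $A$ of agents and a countably infinite set of atoms. The letters $P$ and $Q$ always denote finite sets of atoms. An expression is \emph{over $P$} if all its atoms are in $P$.

\begin{definition}[Language]
The language $\lang$ is given by
\[\phi ::= p\mid\bot\mid\neg\phi\mid(\phi\vee\phi)\mid K_a\phi\mid[\phi]\phi\mid[a]\phi .\]
The other connectives and the duals $\hat K_a$, $\dia\psi$, $\dia a$ are defined as usual. We put
\[B_a\phi := K_a([a]\bot\imp\phi).\]
A formula is \emph{static} if it is built from atoms and $\bot$ by Boolean connectives and the $B_a$.
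\end{definition}

The modality $[\psi]$ stands for sending $\psi$, and $[a]$ for agent $a$ reading her next message. Thus $[a]\bot$ says that no message is waiting for $a$. We will see that $B_a$ is the belief modality of \cite{BDF}.

\subsection{Histories and cuts}

Histories are as in \cite{BDF}, and cuts as in \cite{KMS}. For a word $\alpha$ over $A\cup\lang$, let $|\alpha|_a$ be the number of letters $a$ in it and $|\alpha|_!$ the number of formula letters. The sequence $\alpha\proj_!$ of its formula letters is its \emph{log}.

\begin{definition}[History]
A word $\alpha$ is a \emph{history} if $|\beta|_a\le|\beta|_!$ for each prefix $\beta$ of $\alpha$ and each agent $a$. We write $\alpha\proj_{!a}$ for the first $|\alpha|_a$ formulas of its log, and we put $\alpha\equiv_a\beta$ iff $\alpha\proj_{!a}=\beta\proj_{!a}$.
\end{definition}

The empty history is $\epsilon$. For $\alpha=x_1\dots x_k$ we abbreviate $[x_1]\dots[x_k]\phi$ by $[\alpha]\phi$.

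Let $C_n=\{0,\dots,n\}^A$, ordered componentwise. Its members are \emph{cuts}. The cut of a history is $\cut(\alpha)=(|\alpha|_a)_{a\in A}$. A log of length $n$ and a cut in $C_n$ belong to at least one history, and to only finitely many. We write $c\wedge i$ for the cut $a\mapsto\min(c(a),i)$, and $\up_nX$ for the set of cuts in $C_n$ that are greater than or equal to some member of $X$.

\begin{definition}[Generic announcements]
Given $P$, choose in a fixed effective way distinct atoms $q_{n,e}\notin P$, for $n\in\mathbb N$ and $e\in C_n$. Put
\[\gamma^P_n:=\bigvee_{e\in C_n}\Big(q_{n,e}\wedge\bigwedge_{a\in A}\big(\dia a^{\,n-e(a)}\top\wedge[a]^{\,n-e(a)+1}\bot\big)\Big).\]
\end{definition}

These formulas contain no knowledge modality. If $n$ messages have been sent and the cut is $e$, then $\gamma_n^P$ will have the value of $q_{n,e}$.

\section{Semantics}\label{sec.sem}

\subsection{The circular clauses}

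A \emph{model} $M=(W,\sim,V)$ has a nonempty countable set $W$ of states, an equivalence relation $\sim_a$ for each agent, and a valuation $V$. A \emph{$P$-bisimulation} is a bisimulation that need only preserve the atoms in $P$. We write $(M,s)\simeq_P(M',s')$ if one links $s$ and $s'$. For static $\theta$ we write $M,s\ml\theta$ for ordinary Kripke satisfaction, with $B_a$ as the box of $\sim_a$. We use the completeness, finite model property and decidability of multi-agent S5 \cite{FHMV}, and characteristic formulas for bounded bisimilarity \cite{BRV}.

\begin{definition}[Solution]\label{def.sol}
An \emph{interpretation} on a class $\CC$ of models gives, for each $M\in\CC$, an \emph{agreement} relation $s\bowtie\alpha$ between states and histories and a \emph{satisfaction} relation $M,s,\alpha\models\phi$. We omit $M$ where possible. An interpretation is a \emph{solution} if always $s\bowtie\epsilon$, never $s,\alpha\models\bot$, the clauses for $\neg$ and $\vee$ are classical, and
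\[\begin{array}{lcl}
s\bowtie\alpha a&\text{iff}&s\bowtie\alpha\quad\text{(where $\alpha a$ is a history)}\\
s\bowtie\alpha\psi&\text{iff}&s\bowtie\alpha\text{ and }s,\alpha\models\psi\\[3pt]
s,\alpha\models p&\text{iff}&s\in V(p)\\
s,\alpha\models[\psi]\phi&\text{iff}&s,\alpha\models\psi\text{ implies }s,\alpha\psi\models\phi\\
s,\alpha\models[a]\phi&\text{iff}&|\alpha|_a<|\alpha|_!\text{ implies }s,\alpha a\models\phi\\
s,\alpha\models K_a\phi&\text{iff}&t,\beta\models\phi\text{ for all }t\sim_as\text{ and }\beta\equiv_a\alpha\text{ with }t\bowtie\beta .
\end{array}\]
\end{definition}

These are the clauses proposed in \cite[Section 5.2]{BDF}. In the last one $\beta$ ranges over histories of the full language. As observed there, this is no recursive definition: one such $\beta$ is $\alpha$ followed by the announcement $K_a\phi$.

\begin{definition}[Local, adequate]
An interpretation on $\CC$ is \emph{local} if, whenever $M,M'\in\CC$, $(M,s)\simeq_P(M',s')$, and $\alpha,\phi$ are over $P$, we have $M,s,\alpha\models\phi$ iff $M',s',\alpha\models\phi$. The class $\CC$ is \emph{adequate} if for every pointed model $(N,t)$ and every $P$ there are $M\in\CC$ and $s$ with $(M,s)\simeq_P(N,t)$.
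\end{definition}

\begin{example}\label{ex.pad}
We return to Anne ($a$) and Bill ($b$). Let $M_1$ have a $p$-state and a $\neg p$-state that nobody can distinguish. Let $M_2$ have the four valuations of $p,q$ as states, where $b$ observes the value of $p\eq q$ and $a$ observes nothing. Relating states with the same value of $p$ gives a $\{p\}$-bisimulation. Consider
\[\eta:=\hat K_a\dia a\big([a]\bot\wedge[b]\bot\wedge K_bp\wedge\neg K_ap\big).\]
In any solution, $\eta$ is true in $M_2$ at the empty history. The witnesses are the state where $p$ and $q$ hold and the history $qb$.

In any solution, $\eta$ is false in $M_1$. Suppose that both agents have read all messages of $\beta$ and that $K_ap$ fails there. Then the $\neg p$-state agrees with some $\delta\equiv_a\beta$. Truncate $\delta$ before its first message that $a$ does not read, if there is one, and let $b$ read all that remains. The result agrees with the $\neg p$-state and is $\equiv_b\beta$. So $K_bp$ fails too.

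Hence no class containing both $M_1$ and $M_2$ has a local solution. The same sensitivity to unmentioned atoms is known for arbitrary public announcements \cite{APAL}.
\end{example}

\subsection{Open models}

\begin{definition}[Open model]
A model $M$ is \emph{open} if the following holds for every state $s$, every $P$ and every static $\theta$. If $\theta$ is true in some pointed model that is $P$-bisimilar to $(M,s)$, then $M,s\ml\rho\theta$ for some permutation $\rho$ of the atoms that fixes each member of $P$.
\end{definition}

This is a modal analogue of being existentially closed, as in model theory \cite{Hodges}. It mentions neither histories nor announcements. Open models are infinite, as $\theta$ can demand any finite number of distinct states.

\begin{proposition}\label{prop.open}
The class of open models is adequate.
\end{proposition}

The proof is in the Appendix.

\subsection{Timed models}

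A timed model records the effect of a log but not its wording. The set $U_i(s)$ below holds the cuts that can occur at $s$ after $i$ messages have been sent.

\begin{definition}[Timed model]
A \emph{timed model} $T$ of \emph{length} $|T|=n$ is a model with sets $U_0(s),\dots,U_n(s)$ at each state $s$, such that $U_0(s)=C_0$ and each $U_{i+1}(s)$ is $\up_{i+1}X$ for some, possibly empty, $X\subseteq U_i(s)$. We obtain $T\proj i$ by dropping the sets with index above $i$. Models are identified with timed models of length $0$.
\end{definition}

It is immediate that $U_i(s)$ is upward closed in $C_i$, and that $U_{i+1}(s)\cap C_i$ is a subset of $U_i(s)$ whose upward closure in $C_{i+1}$ is $U_{i+1}(s)$. If $c\in U_{i+1}(s)$ then $c\wedge i\in U_{i+1}(s)\cap C_i$. Hence $c\in U_n(s)$ implies $c\wedge i\in U_i(s)$ for all $i\le n$. We use these facts without mention.

A bisimulation or $P$-bisimulation between timed models of equal length must in addition relate only states with the same sets $U_0,\dots,U_n$. We call $(S,u)$ a \emph{continuation} of $(T,t)$ if $|S|\ge|T|$ and $(S\proj|T|,u)$ is bisimilar to $(T,t)$. This relation is transitive. A triple $(S,u,d)$ is an \emph{$a$-alternative} to $(T,s,c)$ if
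\[(S,u)\text{ is a continuation of }(T\proj c(a),t)\text{ for some }t\sim_as,\qquad d\in U_{|S|}(u),\qquad d(a)=c(a).\]

\begin{definition}[Truth in timed models]
For $|T|=n$ and $c\in C_n$ we define $T,s,c\Vdash\phi$ by recursion on $\phi$. Atoms and Boolean connectives are treated as usual, and
\[\begin{array}{lcl}
T,s,c\Vdash[a]\phi&\text{iff}&c(a)<n\text{ implies }T,s,c+a\Vdash\phi\\
T,s,c\Vdash[\psi]\phi&\text{iff}&T,s,c\Vdash\psi\text{ implies }T^\psi,s,c\Vdash\phi\\
T,s,c\Vdash K_a\phi&\text{iff}&S,u,d\Vdash\phi\text{ for all $a$-alternatives $(S,u,d)$ to $(T,s,c)$.}
\end{array}\]
Here $c+a$ is $c$ with coordinate $a$ increased by one, and $T^\psi$ extends $T$ by the sets $U_{n+1}(t)=\up_{n+1}\{e\in U_n(t)\mid T,t,e\Vdash\psi\}$.
\end{definition}

There is no circle here, because the notion of alternative does not involve formulas. Letting a knowledge modality range over bisimilar variants of accessible states is an idea taken from speculative knowledge \cite{DFVW}.

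\subsection{Results for timed models}\label{sec.types}

Fix $P$. For $|T|=n$ and $i\le n$ we define a type $g_k(T,s)$ of a state and a type $h_k(T,s,i)$ of a reading position:
\begin{align*}
g_0(T,s)&=\{p\in P\mid s\in V(p)\},\\
h_k(T,s,i)&=\big\langle\, g_k(T\proj i,s),\ g_k(T,s),\ \text{whether }i=n,\\
&\qquad h_{k-1}(T,s,i),\ h_{k-1}(T,s,i+1),\ F_{k-1}(T,s,i)\,\big\rangle,\\
F_k(T,s,i)&=\{h_k(T,s,j)\mid i\le j\le n\},\\
g_{k+1}(T,s)&=\big\langle\, g_k(T,s),\ F_k[U_n(s)],\ (\{g_k(T,t)\mid t\sim_as\})_{a\in A}\,\big\rangle .
\end{align*}
In $h_k$ the last three entries are absent if $k=0$, and the fifth is absent if $i=n$. For a cut $c$ we put $h_k(T,s,c)=(h_k(T,s,c(a)))_{a\in A}$, and likewise for $F_k$. For a set $X$ of cuts, $h_k[X]$ and $F_k[X]$ are the sets of these tuples for $c\in X$, with $T$ and $s$ understood.

The values of $h_k(T,s,i)$ lie in a finite set $H_k$, built from $P$ by finite products, unions and power sets. Its size is computable and does not depend on $n$. The nesting over states follows van der Meyden's $k$-trees \cite{Meyden}. The sets $F_k(T,s,i)$ decrease as $i$ grows, and so act as a latest appearance record \cite{GH}.

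We say that some data \emph{determine} a value if the value is a function of those data, the same function for all timed models, lengths, states and positions.

\begin{lemma}\label{lem.basic}
Let $|T|=n$. In items 3 and 4 let $|T^+|=n+1$ and $T^+\proj n=T$.
\begin{enumerate}
\item Types are invariant under $P$-bisimulation. Moreover $g_{k+1}$ determines $g_k$, $F_{k+1}$ determines $F_k$, and $h_{k+1}$ determines $h_k$ and $F_k$.
\item $g_{k+1}(T,s)$ determines $h_k[U_n(s)]$.
\item $g_k(T^+,s)$ determines $h_k(T^+,s,n+1)$ and $F_k(T^+,s,n+1)$. For $i\le n$, together with $h_k(T,s,i)$ it determines $h_k(T^+,s,i)$, and together with $F_k(T,s,i)$ it determines $F_k(T^+,s,i)$.
\item Let $U_{n+1}(s)=\up_{n+1}X$ with $X\subseteq U_n(s)$. Then $F_k[U_{n+1}(s)]$, computed in $T^+$, is determined by $g_k(T^+,s)$ and the sets $F_k[X]$ and $F_k[U_n(s)]$, computed in $T$.
\end{enumerate}
\end{lemma}

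The next lemma says that whatever can follow one situation can follow any situation of the same type. It is essential that the rank $k$ in the conclusion is that of the hypothesis, however many messages are replayed.

\begin{lemma}[Replay]\label{lem.replay}
Let $k\ge1$, $|S|=n$, $d\in U_n(u)$ and $j\le n$. Let $|T|=i$ and $e\in U_i(t)$, and suppose that $h_k(T,t,e)=h_k(S\proj j,u,d\wedge j)$. Then there are a continuation $(S',u')$ of $(T,t)$ of length $i+n-j$ and a cut $d'\in U_{|S'|}(u')$ such that
\[h_k(S',u',d')=h_k(S,u,d),\qquad\text{and}\qquad d'(a)=e(a)\text{ whenever }d(a)\le j.\]
\end{lemma}

Both lemmas are proved in the Appendix. Define the \emph{rank} of a formula by
\[\begin{array}{lll}
\rk(p)=\rk(\bot)=1,&\rk(\neg\phi)=\rk(\phi),&\rk(\phi\vee\psi)=\max(\rk(\phi),\rk(\psi)),\\
\rk([a]\phi)=\rk(\phi)+1,\ &\rk(K_a\phi)=\rk(\phi)+2,\ &\rk([\psi]\phi)=\rk(\psi)+\rk(\phi).
\end{array}\]

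\begin{proposition}[Types determine truth]\label{prop.types}
If $\chi$ is over $P$, then $h_{\rk(\chi)}(T,s,c)$ determines whether $T,s,c\Vdash\chi$. In particular the truth of $\chi$ is invariant under $P$-bisimulations of timed models.
\end{proposition}

\begin{proof}
We use induction on $\chi$. Atoms and Boolean connectives are handled by Lemma~\ref{lem.basic}.1. Below, $k=\rk(\phi)$ and $n=|T|$.

\emph{Case $[a]\phi$.} The type $h_{k+1}(T,s,c)$ tells whether $c(a)<n$, and if so it determines $h_k(T,s,c+a)$.

\emph{Case $[\psi]\phi$.} Let $j=\rk(\psi)\ge1$. We show by induction on $i$ that $g_{i+j}(T,s)$ determines $g_i(T^\psi,s)$. This is clear for $i=0$. Now let $g_{i+j+1}(T,s)$ be given. It contains $g_{i+j}(T,s)$ and the sets of $g_{i+j}$-types of the neighbours of $s$, so it determines the first and third entries of $g_{i+1}(T^\psi,s)$. For the second entry, put $X=\{e\in U_n(s)\mid T,s,e\Vdash\psi\}$. By Lemma~\ref{lem.basic}.2 we know $h_{i+j}[U_n(s)]$. The type $h_{i+j}(T,s,e)$ determines whether $\psi$ holds at $e$, and it determines $F_i(T,s,e)$ because $j\ge1$. So we know $F_i[X]$ and $F_i[U_n(s)]$, and Lemma~\ref{lem.basic}.4 gives the second entry.

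Consequently $h_{k+j}(T,s,c)$ determines the truth of $\psi$, the type $h_k(T,s,c)$ and the type $g_k(T^\psi,s)$. By Lemma~\ref{lem.basic}.3 it determines $h_k(T^\psi,s,c)$, and so whether $T^\psi,s,c\Vdash\phi$.

\emph{Case $K_a\phi$.} Let $h_{k+2}(T,s,c)=h_{k+2}(T',s',c')$, and put $m=c(a)$, $m'=c'(a)$. Then $g_{k+2}(T\proj m,s)=g_{k+2}(T'\proj m',s')$. Suppose that $\phi$ fails at an $a$-alternative $(S,u,d)$ to $(T,s,c)$, where $(S,u)$ continues $(T\proj m,t)$ and $t\sim_as$. There is $t'\sim_as'$ with
\[g_{k+1}(T'\proj m',t')=g_{k+1}(T\proj m,t)=g_{k+1}(S\proj m,u).\]
By Lemma~\ref{lem.basic}.2 there is $e\in U_{m'}(t')$ with $h_k(T'\proj m',t',e)=h_k(S\proj m,u,d\wedge m)$. Types record whether a position is the last one, and $d(a)=m$, so $e(a)=m'$. Lemma~\ref{lem.replay} now gives an $a$-alternative to $(T',s',c')$ with the same $h_k$-type as $(S,u,d)$. By induction $\phi$ fails there. The converse is symmetric.
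\end{proof}

Put $\bd(\phi)=|H_{\rk(\phi)}|^{|A|}$, where types are taken over the atoms of $\phi$.

\begin{proposition}[Few messages suffice]\label{prop.short}
Let $m\le|S|$, $d\in U_{|S|}(u)$ and $S,u,d\nVdash\phi$. Then there are a continuation $(S',u')$ of $(S\proj m,u)$ with $|S'|<m+\bd(\phi)$ and a cut $d'\in U_{|S'|}(u')$ such that $S',u',d'\nVdash\phi$, and $d'(a)=d(a)$ whenever $d(a)\le m$.
\end{proposition}

\begin{proof}
Let $k=\rk(\phi)$. If $|S|\ge m+\bd(\phi)$, there are $m\le i<j\le|S|$ with $h_k(S\proj i,u,d\wedge i)=h_k(S\proj j,u,d\wedge j)$. Apply Lemma~\ref{lem.replay} with $(T,t,e)=(S\proj i,u,d\wedge i)$. It gives a shorter continuation of $(S\proj m,u)$, and a cut that keeps the coordinates of $d$ that are at most $m$. By Proposition~\ref{prop.types}, $\phi$ still fails. Repeat this until the bound is met.
\end{proof}

\subsection{The canonical interpretation and standard modal logic}

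Call an interpretation \emph{regular} if it satisfies all clauses of Definition~\ref{def.sol} except possibly that for $K_a$, and satisfaction depends on a history only through its log and cut. We may then write $s,\sigma,c\models\phi$ for a log $\sigma$ and a cut $c$. Given a regular interpretation and a log $\sigma=\psi_1\dots\psi_n$, let $M[\sigma]$ be the timed model on $M$ with
\[U_{i+1}(s)=\up_{i+1}\{c\in U_i(s)\mid s,\psi_1\dots\psi_i,c\models\psi_{i+1}\}\qquad(i<n).\]

\begin{lemma}\label{lem.reg}
Every solution is regular. In a regular interpretation:
\begin{enumerate}
\item $s,\epsilon\models[\beta]\phi$ iff $s\bowtie\beta$ implies $s,\beta\models\phi$, for each history $\beta$;
\item $U_{|\sigma|}(s)$ in $M[\sigma]$ is the set of cuts of the histories with log $\sigma$ that agree with $s$;
\item if $t\sim_as$, $\beta\equiv_a\alpha$ and $t\bowtie\beta$, then $(M[\beta\proj_!],t,\cut(\beta))$ is an $a$-alternative to $(M[\alpha\proj_!],s,\cut(\alpha))$;
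\item if the interpretation is local and $\sigma$ is over $P$, then a $P$-bisimulation between $M$ and $M'$ is also one between $M[\sigma]$ and $M'[\sigma]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regularity of a solution follows by induction on formulas, as the log and cut of $\alpha$ fix $\alpha\proj_{!a}$. Item 1 follows by induction on $\beta$, and item 4 by induction on $\sigma$. Item 2 also follows by induction on $\sigma$. Indeed, a history with log $\sigma\psi$ has the form $\alpha\psi\delta$, with $\alpha$ of log $\sigma$ and $\delta\in A^*$. It agrees with $s$ iff $s\bowtie\alpha$ and $s,\alpha\models\psi$, and as $\delta$ varies its cut ranges over $\up_{|\sigma|+1}\{\cut(\alpha)\}$. Item 3 follows from item 2, because the log of $\beta$ begins with $\alpha\proj_{!a}$.
\end{proof}

\begin{definition}[Canonical interpretation]
For a model $M$ and a log $\sigma=\psi_1\dots\psi_n$ let $M^\sigma=(\cdots(M^{\psi_1})\cdots)^{\psi_n}$. The \emph{canonical interpretation}, on the class of all models, is given by
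\[M,s,\alpha\models\phi\quad\text{iff}\quad M^{\alpha\proj_!},s,\cut(\alpha)\Vdash\phi,\]
with $\bowtie$ obtained from $\models$ by the agreement clauses of Definition~\ref{def.sol}.
\end{definition}

From now on $\models$ is canonical unless we say otherwise.

\begin{lemma}\label{lem.can}
The canonical interpretation is regular and local, with $M[\sigma]=M^\sigma$. Moreover:
\begin{enumerate}
\item $T,s,c\Vdash B_a\phi$ iff $T\proj m,t,e\Vdash\phi$ for all $t\sim_as$ and all $e\in U_m(t)$ with $e(a)=m$, where $m=c(a)$;
\item for static $\theta$, $M,s,\epsilon\models\theta$ iff $M,s\ml\theta$;
\item each $\phi$ has a \emph{static equivalent}: a static $\theta$ such that, for all $M$ and $s$, $M,s,\epsilon\models\phi$ iff $M,s\ml\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Regularity and $M[\sigma]=M^\sigma$ hold by definition. By Proposition~\ref{prop.types}, for $\psi$ over $P$, a $P$-bisimulation between $T$ and $T'$ is one between $T^\psi$ and $T'^\psi$. Iterating this along a log and applying the proposition once more gives locality.

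For item 1, $[a]\bot$ holds at an $a$-alternative $(S,u,d)$ iff $|S|=m$. In that case $(S,u)$ is bisimilar to some $(T\proj m,t)$ with $t\sim_as$, and may be replaced by it. Item 2 follows by induction from the case $m=0$. For item 3, take types over the atoms of $\phi$. At length $0$ the type $g_k$ determines $h_k$ and $F_k$, so equality of $g_k$-types is ordinary $k$-bisimilarity over these atoms. By Proposition~\ref{prop.types}, $\phi$ is therefore equivalent to a disjunction of characteristic formulas of depth $\rk(\phi)$.
\end{proof}

\subsection{Existence and uniqueness}

We first show that every continuation is produced by actual announcements, in a suitable model.

\begin{lemma}[Encoding]\label{lem.enc}
Consider any regular local interpretation on an adequate class $\CC$. Let $M\in\CC$, let $\sigma$ be a log over $P$ of length $m$, let $(S,u)$ be a continuation of $(M[\sigma],t)$ of length $n$, and let $d\in U_n(u)$. Put $\tau=\sigma\gamma^P_m\dots\gamma^P_{n-1}$. Then there are $N\in\CC$, a state $v$ of $N$, and a history $\beta$ with log $\tau$ and cut $d$, such that
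\[v\bowtie\beta,\qquad(N,v)\simeq_P(M,t),\qquad(N[\tau],v)\simeq_P(S,u).\]
\end{lemma}

\begin{proof}
Let $Z$ be a bisimulation between $S\proj m$ and $M[\sigma]$ containing $(u,t)$. Its domain is closed under all $\sim_a$, so we may assume that it is all of $S$. Let $Q$ consist of the $q_{i,e}$ with $m\le i<n$ and $e\in C_i$. Let $S^\circ$ be the model underlying $S$, changed so that $q_{i,e}\in Q$ is true at $w$ iff $e\in U_{i+1}(w)$. By adequacy there are $N\in\CC$, a state $v$, and a $(P\cup Q)$-bisimulation $Y$ between $N$ and $S^\circ$ containing $(v,u)$.

The composition of $Y$ and $Z$ is a $P$-bisimulation between $N$ and $M$ containing $(v,t)$. By Lemma~\ref{lem.reg}.4 it is one between $N[\sigma]$ and $M[\sigma]$. So for $(x,w)\in Y$ the sets $U_0,\dots,U_m$ of $x$ in $N[\tau]$ are those of $w$ in $S$. Let $m\le i<n$. At $x$, with a log of length $i$ and cut $e$, the formula $\gamma_i^P$ is true iff $q_{i,e}$ is, that is, iff $e\in U_{i+1}(w)$. By induction on $i$ we get
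\[U_{i+1}(x)=\up_{i+1}\big(U_i(w)\cap U_{i+1}(w)\big)=U_{i+1}(w).\]
Thus $Y$ is a $P$-bisimulation between $N[\tau]$ and $S$. In particular $d\in U_n(v)$, and Lemma~\ref{lem.reg}.2 provides $\beta$.
\end{proof}

Note that if $\sigma=\alpha\proj_{!a}$ and $d(a)=m$, then $\beta\equiv_a\alpha$.

\begin{theorem}[Existence]\label{thm.exist}
On the class of open models the canonical interpretation is a local solution.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.can} only the clause for $K_a$ has to be checked. Its left-to-right direction holds in every model, by Lemma~\ref{lem.reg}.3.

Conversely, let $M$ be open and $M,s,\alpha\not\models K_a\phi$. Let $P$ be the set of atoms of $\alpha$ and $\phi$, and $\sigma=\alpha\proj_{!a}$. Then $\phi$ fails at an $a$-alternative $(S,u,d)$, where $(S,u)$ continues $(M^\sigma,t)$ for some $t\sim_as$. Apply Lemma~\ref{lem.enc} to the canonical interpretation on all models. We get $(N,v)\simeq_P(M,t)$ and $\beta\equiv_a\alpha$ with $v\bowtie\beta$. By Proposition~\ref{prop.types}, $N,v,\beta\not\models\phi$. So a static equivalent $\theta$ of $\neg[\beta]\phi$ is true at $(N,v)$.

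As $M$ is open, $M,t\ml\rho\theta$ for a permutation $\rho$ fixing each member of $P$. The canonical interpretation treats all atoms alike, so $\rho\theta$ is a static equivalent of $\neg[\rho\beta]\phi$. Hence, in $M$, we have $t\bowtie\rho\beta$ and $t,\rho\beta\not\models\phi$. Finally $\rho\beta\equiv_a\alpha$, because $\rho$ fixes $\sigma$.
\end{proof}

\begin{theorem}[Uniqueness]\label{thm.unique}
Every local solution on an adequate class is the restriction of the canonical interpretation to that class.
\end{theorem}

\begin{proof}
Let $(\bowtie',\models')$ be a local solution on an adequate class $\CC$, and form the timed models $M[\sigma]$ with it. We show by induction on $\phi$ that, for all $M\in\CC$ and all $s,\sigma,c$,
\begin{equation}\label{eq.u}
M,s,\sigma,c\models'\phi\quad\text{iff}\quad M[\sigma],s,c\Vdash\phi .
\end{equation}
No bound is placed on the complexity of $\sigma$. Atoms, Boolean connectives and $[a]$ are immediate. If (\ref{eq.u}) holds for $\psi$, then $M[\sigma\psi]=M[\sigma]^\psi$, which settles the case $[\psi]\phi$.

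For $K_a\phi$, let $\alpha$ have log $\sigma$ and cut $c$. If $M,s,\alpha\not\models'K_a\phi$, then $M[\sigma],s,c\nVdash K_a\phi$ by Lemma~\ref{lem.reg}.3 and induction. Conversely, let $\phi$ fail at an $a$-alternative $(S,u,d)$, where $(S,u)$ continues $(M[\alpha\proj_{!a}],t)$ and $t\sim_as$. Let $P$ be the set of atoms of $\alpha$ and $\phi$, and take $N,v,\tau,\beta$ from Lemma~\ref{lem.enc}. Then $N[\tau],v,d\nVdash\phi$ by Proposition~\ref{prop.types}, so $N,v,\beta\not\models'\phi$ by induction. Since $v\bowtie'\beta$ and $\beta\equiv_a\alpha$, the clause for $K_a$ gives $N,v,\alpha\not\models'K_a\phi$. By locality $M,t,\alpha\not\models'K_a\phi$, and as $t\sim_as$ also $M,s,\alpha\not\models'K_a\phi$.

This proves (\ref{eq.u}). It follows that $M[\sigma]=M^\sigma$ for all $\sigma$. So $\models'$ is canonical, and then so is $\bowtie'$.
\end{proof}

\begin{definition}[Validity]
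A formula $\phi$ is \emph{valid}, written $\models\phi$, if $M,s,\epsilon\models\phi$ for all open $M$ and all $s$. The set of valid formulas is $AK$. A formula $\phi$ is \emph{always valid}, written $\models^*\phi$, if $\models[\alpha]\phi$ for all histories $\alpha$.
\end{definition}

By adequacy and locality, a formula is valid iff it is canonically true at $\epsilon$ in all models. By Theorem~\ref{thm.unique}, $AK$ is thus the logic of every local solution on every adequate class. The open models serve only to show that there is one.

\section{Axiomatization}\label{sec.ax}

Lemma~\ref{lem.can}.3 gives static equivalents but no way to find them. We now compute them.

\subsection{Reduction of knowledge}

Let $\theta$ be static, of modal depth $k$. Define $\forall_P\theta$ as the disjunction of those characteristic formulas $\chi$ of depth $k$ over $P$ for which $\chi\imp\theta$ is a theorem of S5. This is a static formula over $P$, computable from $P$ and $\theta$.

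\begin{lemma}\label{lem.forall}
$M,s\ml\forall_P\theta$ iff $N,v\ml\theta$ for all $(N,v)\simeq_P(M,s)$.
\end{lemma}

This is the known elimination of bisimulation quantifiers in multi-agent S5, see \cite{FLD}. A short proof is included in the Appendix.

Given a history $\alpha$, an agent $a$ and a formula $\phi$, let $P$ be the set of atoms of $\alpha$ and $\phi$, and $m=|\alpha|_a$. Let $\gen_a(\alpha,\phi)$ be the set of histories $\beta$ such that
\[|\beta|_a=m\quad\text{and}\quad\beta\proj_!=(\alpha\proj_{!a})\,\gamma^P_m\dots\gamma^P_{n-1}\ \text{ for some $n$ with }m\le n<m+\bd(\phi).\]
This set is finite and computable, and all its members are $\equiv_a\alpha$.

\begin{proposition}\label{prop.red}
For each $\beta\in\gen_a(\alpha,\phi)$ let $\theta_\beta$ be a static equivalent of $[\beta]\phi$. Then, in every model,
\[M,s,\alpha\models K_a\phi\quad\text{iff}\quad M,s\ml\forall_P\bigwedge_{\beta\in\gen_a(\alpha,\phi)}B_a\theta_\beta .\]
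\end{proposition}

\begin{proof}
We use Lemma~\ref{lem.forall}. Let $M,s,\alpha\models K_a\phi$ and $(N,v)\simeq_P(M,s)$. By locality $N,v,\alpha\models K_a\phi$. By items 1 and 3 of Lemma~\ref{lem.reg}, each $\theta_\beta$ is true at each $w\sim_av$.

Let $M,s,\alpha\not\models K_a\phi$. By Proposition~\ref{prop.short}, $\phi$ fails at an $a$-alternative of length less than $m+\bd(\phi)$. Lemma~\ref{lem.enc} and Proposition~\ref{prop.types} give $t\sim_as$, $(N,v)\simeq_P(M,t)$ and $\beta\in\gen_a(\alpha,\phi)$ such that $\theta_\beta$ is false at $v$. There is $v'\sim_av$ with $(N,v')\simeq_P(M,s)$, and $B_a\theta_\beta$ is false at $v'$.
\end{proof}

\subsection{Axiomatization of AK}

\begin{definition}[Axiomatization $\mathbf{AK}$]
The system $\mathbf{AK}$ has as axioms the propositional tautologies of $\lang$, the static theorems of S5 for the modalities $B_a$, and, for histories $\alpha$:
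\[\begin{array}{lll}
(A1)&[\alpha]p\eq[\alpha]\bot\vee p\\
(A2)&[\alpha a]\bot\eq[\alpha]\bot&\text{if }|\alpha|_a<|\alpha|_!\\
(A3)&[\alpha][a]\phi&\text{if }|\alpha|_a=|\alpha|_!\\
(A4)&[\alpha\psi]\bot\eq[\alpha]\bot\vee\neg[\alpha]\psi\\
(A5)&[\alpha]\neg\phi\eq[\alpha]\bot\vee\neg[\alpha]\phi\\
(A6)&[\alpha](\phi\vee\psi)\eq[\alpha]\phi\vee[\alpha]\psi .
\end{array}\]
Its rules are modus ponens and the following, where $P$ is the set of atoms of $\alpha$ and $\phi$, and the $\theta_\beta$ are static:
\begin{quote}
$(RK)$ \ from $[\beta]\phi\eq\theta_\beta$ for all $\beta\in\gen_a(\alpha,\phi)$, infer
\[[\alpha]K_a\phi\eq[\alpha]\bot\vee\forall_P\bigwedge\nolimits_\beta B_a\theta_\beta .\]
\end{quote}
We write $\vdash\phi$ if $\phi$ is derivable.
\end{definition}

Axioms $(A1)$--$(A6)$ are those of \cite{BDF}, adapted to histories. Rule $(RK)$ takes the place of their axiom for belief. It has finitely many premises.

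\begin{lemma}\label{lem.tr}
From a history $\alpha$ and a formula $\phi$ one can compute a static formula $tr(\alpha,\phi)$ over the same atoms such that $\vdash[\alpha]\phi\eq tr(\alpha,\phi)$.
\end{lemma}

\begin{proof}
Order the pairs $(\alpha,\phi)$ first by their total number of occurrences of knowledge modalities, and then by their total number of symbols, where brackets count and an atom counts twice. We use recursion on this well-founded order.

Put $tr(\epsilon,\bot)=\bot$. For $(\alpha,\bot)$ with $\alpha\ne\epsilon$ use $(A2)$ or $(A4)$. For atoms, negations and disjunctions use $(A1)$, $(A5)$ and $(A6)$. Put $tr(\alpha,[\psi]\phi)=tr(\alpha\psi,\phi)$. Put $tr(\alpha,[a]\phi)=tr(\alpha a,\phi)$ if $\alpha a$ is a history, and otherwise take $\top$ and use $(A3)$. In these cases the recursive calls have no more knowledge modalities and fewer symbols, and the equivalence follows by propositional reasoning. Finally put
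\[tr(\alpha,K_a\phi)=tr(\alpha,\bot)\vee\forall_P\bigwedge_{\beta\in\gen_a(\alpha,\phi)}B_a\,tr(\beta,\phi)\]
and use $(RK)$. Here the recursive calls have fewer knowledge modalities, as generic announcements contain none.
\end{proof}

\begin{theorem}[Reduction, completeness and decidability]\label{thm.ax}
For all $\phi\in\lang$ we have $\models\phi\eq tr(\epsilon,\phi)$, and
\[\vdash\phi\quad\text{iff}\quad\models\phi\quad\text{iff}\quad tr(\epsilon,\phi)\text{ is a theorem of S5.}\]
Hence $AK$, the logic of open models, is decidable.
\end{theorem}

\begin{proof}
The static axioms are valid by Lemma~\ref{lem.can}.2, and $(A1)$--$(A6)$ by Lemma~\ref{lem.reg}.1. If the premises of $(RK)$ are valid, then each $\theta_\beta$ is a static equivalent of $[\beta]\phi$, and the conclusion is valid by Proposition~\ref{prop.red}. So $\mathbf{AK}$ is sound, and $\models\phi\eq tr(\epsilon,\phi)$ by Lemma~\ref{lem.tr}.

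If $\phi$ is valid, then $tr(\epsilon,\phi)$ is true in all models and so a theorem of S5. If it is a theorem of S5, it is an axiom of $\mathbf{AK}$, and $\vdash\phi$ by Lemma~\ref{lem.tr}. Decidability follows from that of S5.
\end{proof}

One never has to construct an open model in order to use the logic. Given a finite pointed model, evaluate $tr(\alpha,\phi)$ in it. The result is the value of $[\alpha]\phi$ in every open pointed model that is bisimilar to it for the atoms concerned.

\begin{corollary}
It is decidable whether a formula of $\lang$ is always valid on open models.
\end{corollary}

\begin{proof}
Let $P$ be the set of atoms of $\phi$. Suppose that $s\bowtie\alpha$ and $M,s,\alpha\not\models\phi$. Apply Proposition~\ref{prop.short} with $m=0$ to $(M^{\alpha\proj_!},s,\cut(\alpha))$, and then Lemma~\ref{lem.enc}. This shows that $\not\models[\beta]\phi$ for a history $\beta$ with log $\gamma_0^P\dots\gamma^P_{n-1}$ and $n<\bd(\phi)$. So it suffices to test these finitely many $\beta$.
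\end{proof}

\section{Comparison to other semantics}\label{sec.comp}

\subsection{Knowledge and belief}

On an open model, $K_a$ is interpreted by an equivalence relation on the pairs $(s,\alpha)$ with $s\bowtie\alpha$. So $K_a\phi\imp\phi$ and both introspection axioms are always valid. The first of these fails for the belief of \cite{BDF}. That belief is nevertheless part of $AK$.

\begin{corollary}\label{cor.cons}
For formulas and histories in which $K_a$ occurs only as part of $B_a$, the canonical interpretation is the semantics of \cite{BDF}. Hence $AK$ is a conservative extension of $AA$ on S5 models.
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem.can}.1 and~\ref{lem.reg}.2, $s,\alpha\models B_a\phi$ iff $t,\beta\models\phi$ for all $t\sim_as$ and all $\beta$ with $t\bowtie\beta$ and $\beta\proj_!=\beta\proj_{!a}=\alpha\proj_{!a}$. This is the belief clause of \cite{BDF}. The other clauses are the same, and together they are a well-founded definition \cite[Section 3]{BDF}. Countable models suffice for $AA$ on S5, since it reduces to S5 \cite[Sections 4.1 and 5.1]{BDF}.
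\end{proof}

A formula is \emph{positive} if it is built from literals, $\top$ and $\bot$ by $\wedge$, $\vee$ and the $B_a$. In \cite{BDF} positive formulas are shown to persist, and positive beliefs to be true on S5 models. Their persistence argument now shows that such beliefs are knowledge.

\begin{proposition}
If $\chi$ is positive, then $\models^*K_a\chi\eq B_a\chi$.
\end{proposition}

\begin{proof}
We claim that $T\proj i,s,c\Vdash\chi$ implies $T,s,d\Vdash\chi$ whenever $c\in C_i$, $d\in C_{|T|}$ and $c\le d$. We use induction on $\chi$, and only the case $B_b\chi'$ needs an argument. Let $m=c(b)\le m'=d(b)$, $t\sim_bs$, and $e\in U_{m'}(t)$ with $e(b)=m'$. By Lemma~\ref{lem.can}.1, $\chi'$ holds at $(T\proj m,t,e\wedge m)$. By induction it holds at $(T\proj m',t,e)$, as required.

Now let $B_a\chi$ hold, and let $(S,u,d)$ be an $a$-alternative with $d(a)=m$. Then $(S\proj m,u,d\wedge m)$ is an $a$-alternative satisfying $[a]\bot$, and so $\chi$. By the claim $S,u,d\Vdash\chi$. Thus $K_a\chi$ holds. The other direction is trivial.
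\end{proof}

\subsection{Knowledge of ignorance}

Write $\Kw_a\phi$ for $K_a\phi\vee K_a\neg\phi$. It is argued in \cite[Section 5.2]{BDF} that $K_a\neg\Kw_b\phi$ is unsatisfiable for $a\ne b$ and Boolean $\phi$, and it is conjectured there that this holds for all $\phi$. With a semantics at hand the conjecture can be tested, and it fails for $\phi=\Kw_ap$.

\begin{proposition}
If $a\ne b$, then $\models^*\neg\Kw_ap\imp K_a\neg\Kw_b\Kw_ap$. So the consequent is satisfiable in an open model.
\end{proposition}

\begin{proof}
Let $s,\alpha\models\neg\Kw_ap$ in an open model, and let $t\sim_as$, $\beta\equiv_a\alpha$, $t\bowtie\beta$. Then $\Kw_ap$ is false at $(t,\beta)$, and hence so is $K_b\Kw_ap$. Extend $\beta$ by announcing whichever of $p,\neg p$ is true at $t$ and letting $a$ read all messages. The new history agrees with $t$, is $\equiv_b\beta$, and makes $\Kw_ap$ true. So $K_b\neg\Kw_ap$ is false at $(t,\beta)$ as well. The antecedent holds at $\epsilon$ in an open counterpart of the model $M_1$ of Example~\ref{ex.pad}.
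\end{proof}

\subsection{Quantifying over announcements}

Arbitrary public announcement logic \cite{APAL} avoids circularity by quantifying only over announcements without quantifiers. The fully arbitrary version of \cite{DHK} lifts that restriction at the price of a proper class of auxiliary operators. On open models the question of restriction disappears for $K_a$. The refuting history in the proof of Theorem~\ref{thm.exist} has no knowledge modality in the messages that $a$ has not received, so the restricted and the unrestricted clause hold together.

Decidability is closer to what happens in refinement modal logic \cite{RML} and arbitrary action model logic \cite{Hales}, whose quantifiers can be eliminated. Example~\ref{ex.pad} shows the reason: with suitable further facts, a public message can act as a private one. Those quantifiers concern a single synchronous update. In $AK$ successive messages cannot simply be merged, because an agent may have read one and not the next. Lemma~\ref{lem.replay} and Proposition~\ref{prop.short} deal with this difference.

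\section{Conclusions and further research}

The circular clauses for asynchronous knowledge have a local solution on open S5 models, and every local solution on an adequate class yields the same logic $AK$. This logic reduces effectively to S5, is completely axiomatized, and is decidable. It contains asynchronous belief, which coincides with knowledge on positive formulas.

Our bound $\bd(\phi)$ is a tower of exponentials whose height grows with $\rk(\phi)$, and we have not determined the complexity of $AK$. The rule $(RK)$ uses this bound and the computed formula $\forall_P\theta$, and a system with simpler axioms would be welcome. We have also let the environment send every true formula. It remains to be seen for which restricted protocols, in the sense of \cite{KMS}, a similar analysis is possible.

\section*{Appendix: proof details}

We write $[s]_a$ for the $\sim_a$-class of $s$. A map between frames is a \emph{morphism} if it maps every $a$-class onto an $a$-class, for every agent $a$.

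\subsection*{Proof of Proposition~\ref{prop.open}}

Let $\mathcal F$ be the frame whose states are the finite sequences $(a_1,i_1)\dots(a_k,i_k)$ over $A\times\mathbb N$ in which consecutive agents differ. Its $a$-classes are the sets $\{x\}\cup\{x(a,i)\mid i\in\mathbb N\}$, where $x$ does not end in a pair with agent $a$. The graph that joins each state to the classes containing it is a tree. A \emph{covering} of a model $N$ is a morphism $f:\mathcal F\to N$ that, on each class, takes each of its values infinitely often.

\emph{Lifting.} Let $\pi:N'\to N$ be a morphism, $f$ a covering of $N$, and $\pi(t')=f(x)$. We claim that there is a covering $f'$ of $N'$ with $\pi f'=f$ and $f'(x)=t'$. Define $f'$ on the classes by recursion on their distance from $x$. When an $a$-class $D$ is reached, $f'$ is defined at exactly one $y\in D$. For each $u\in[f(y)]_a$, map the infinite set $D\cap f^{-1}(u)$ onto the nonempty countable set $[f'(y)]_a\cap\pi^{-1}(u)$, taking each value infinitely often and keeping the value at $y$. This proves the claim. Taking $N$ to be a single point shows that every model has a covering with a prescribed value at the empty sequence.

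\emph{Construction.} Let $(N,t)$ and $P$ be given. We construct models $N_i$, coverings $f_i$ of $N_i$, and finite sets $P_0\subseteq P_1\subseteq\dots$ of atoms. Start with $N_0=N$, $P_0=P$, and $f_0$ sending the empty sequence to $t$. List all triples $(x,Q,\theta)$, with $x\in\mathcal F$ and $\theta$ static, so that each occurs infinitely often. Let $(x,Q,\theta)$ be the $i$-th triple.

Suppose that $Q\subseteq P_i$, and that there are $(L,l)$ with $L,l\ml\theta$ and a $Q$-bisimulation $Z$ between $N_i$ and $L$ containing $(f_i(x),l)$. Choose a permutation $\rho$ that fixes each member of $Q$ and sends the other atoms of $\theta$ outside $P_i$. Let $N_{i+1}$ have domain $Z$, with the relations defined componentwise. For an atom $q\notin Q$ of $\theta$, let $\rho q$ have at $(u,w)$ the value that $q$ has at $w$. All other atoms have the value that they have at $u$. Both projections are morphisms, because $Z$ is a bisimulation. Hence $\rho\theta$ is true at $(f_i(x),l)$. Lift $f_i$ along the first projection to a covering $f_{i+1}$ with $f_{i+1}(x)=(f_i(x),l)$. Let $P_{i+1}$ consist of $P_i$, the atoms of $\rho\theta$, and the $i$-th atom. If the supposition fails, keep $N_i$ and $f_i$ and add only the $i$-th atom to $P_i$.

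For $p\in P_i$ the value of $p$ at $f_j(y)$ is the same for all $j\ge i$. Let $M$ be the model on $\mathcal F$ that gives $p$ this value at $y$. The graph of $f_i$ is a $P_i$-bisimulation between $M$ and $N_i$. In particular $M$, at the empty sequence, is $P$-bisimilar to $(N,t)$.

Finally, let $\theta$ be true in a pointed model that is $Q$-bisimilar to $(M,x)$. The triple $(x,Q,\theta)$ is treated at some stage $i$ with $Q\subseteq P_i$, and the supposition holds at that stage. So $\rho\theta$ is true at $f_{i+1}(x)$, and hence at $x$. Thus $M$ is open. \qed

\subsection*{Proof of Lemma~\ref{lem.basic}}

1. Invariance follows by induction on $k$. The other claims follow by projecting to an entry, elementwise in the case of $F_{k+1}$.

2. As $U_n(s)$ is upward closed in the product order,
\[h_k[U_n(s)]=\bigcup_{c\in U_n(s)}\ \prod_{a\in A}F_k(T,s,c(a)),\]
which is a function of $F_k[U_n(s)]$.

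3. We use induction on $k$. The first three entries of $h_k(T^+,s,n+1)$ are $g_k(T^+,s)$, $g_k(T^+,s)$ and `yes'. Its remaining entries are given by induction. For $i\le n$, the first three entries of $h_k(T^+,s,i)$ are the first entry of $h_k(T,s,i)$, then $g_k(T^+,s)$, then `no'. The fourth and sixth are given by induction from the corresponding entries of $h_k(T,s,i)$. So is the fifth if $i<n$. If $i=n$, which $h_k(T,s,i)$ records, the fifth is $h_{k-1}(T^+,s,n+1)$, again given by induction. The claims about $F_k$ follow from those about $h_k$, because
\[F_k(T^+,s,i)=\{h_k(T^+,s,j)\mid i\le j\le n\}\cup\{h_k(T^+,s,n+1)\}.\]

4. We first show, in $T$, that
\begin{equation}\label{eq.up}
F_k[\up_nX]=\{f\in F_k[U_n(s)]\mid f\subseteq f'\text{ componentwise for some }f'\in F_k[X]\}.
\end{equation}
The left side is contained in the right because $F_k(T,s,i)$ decreases with $i$. Conversely, let $F_k(T,s,e)\subseteq F_k(T,s,x)$ componentwise, with $x\in X$. The componentwise maximum $y$ of $e$ and $x$ lies in $\up_nX$. For each $a$, the set $F_k(T,s,y(a))$ is the smaller of $F_k(T,s,e(a))$ and $F_k(T,s,x(a))$. So $F_k(T,s,y)=F_k(T,s,e)$, which proves (\ref{eq.up}).

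The members of $U_{n+1}(s)$ are exactly the cuts obtained from a member of $\up_nX$ by raising any set of coordinates to $n+1$. By item 3, their $F_k$-tuples in $T^+$ are determined by $F_k[\up_nX]$ and $g_k(T^+,s)$. With (\ref{eq.up}) this proves the claim. \qed

\subsection*{An amalgamation lemma}

The remaining proofs use a layered amalgamation of the kind familiar from uniform interpolation \cite{Visser}. Let $g_l$ be a constant for $l<0$.

\begin{lemma}\label{lem.tree}
Let $g_k(T,s)=g_k(T',s')$. There is a countable S5 frame with a state $x_0$, morphisms $\lambda$ to $T$ and $\lambda'$ to $T'$, and an integer $\ell(x)$ for each state $x$, such that:
\begin{enumerate}
\item $\lambda x_0=s$, $\lambda'x_0=s'$ and $\ell(x_0)=k$;
\item $g_{\ell(x)}(T,\lambda x)=g_{\ell(x)}(T',\lambda'x)$ for all $x$;
\item $\ell(y)\ge\ell(x)-1$ whenever $y\sim_ax$.
\end{enumerate}
\end{lemma}

\begin{proof}
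Build a tree from the root $x_0$. For each node $x$ and each agent $a$ such that $x$ is not itself an $a$-child, give $x$ one $a$-child $y$ for every pair $(w,w')$ with
\[w\sim_a\lambda x,\qquad w'\sim_a\lambda'x,\qquad g_{\ell(x)-1}(T,w)=g_{\ell(x)-1}(T',w').\]
Put $\lambda y=w$, $\lambda'y=w'$ and $\ell(y)=\ell(x)-1$. Let $x$ and its $a$-children form an $a$-class. Each node is then in exactly one $a$-class, and 1--3 hold. Every $w\sim_a\lambda x$ and every $w'\sim_a\lambda'x$ occurs in such a pair. If $\ell(x)\ge1$ this follows from 2 and the third entry of $g_{\ell(x)}$, and otherwise it is trivial. So $\lambda$ and $\lambda'$ are morphisms.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem.replay}}

The case $n=j$ is trivial. It suffices to treat $n=j+1$. The general case follows by applying this in turn to $(S\proj(l+1),u,d\wedge(l+1))$ for $l=j,\dots,n-1$.

By hypothesis $g_k(S\proj j,u)=g_k(T,t)$. Take the frame of Lemma~\ref{lem.tree}, with $\lambda$ going to $S\proj j$ and $\lambda'$ to $T$. We define $S'$ on it, and put $u'=x_0$. Give each $x$ the valuation and the sets $U_0,\dots,U_i$ of $\lambda'x$. Then the graph of $\lambda'$ is a bisimulation between $S'\proj i$ and $T$. So $(S',x_0)$ will be a continuation of $(T,t)$, and the types of $x$ in $S'\proj i$ are those of $\lambda'x$ in $T$.

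For a state $w$ of $S$ let $X(w)=U_{j+1}(w)\cap C_j$. Below, the types of its members are computed in $S\proj j$. For $x$ with $l=\ell(x)\ge1$ put
\[X'(x)=\{c\in U_i(\lambda'x)\mid F_{l-1}(T,\lambda'x,c)\in F_{l-1}[X(\lambda x)]\},\]
and put $X'(x)=\emptyset$ for other $x$. Complete the definition of $S'$ by $U_{i+1}(x)=\up_{i+1}X'(x)$. For $l\ge1$, item 2 of Lemma~\ref{lem.tree} gives $F_{l-1}[U_i(\lambda'x)]=F_{l-1}[U_j(\lambda x)]$. This set contains $F_{l-1}[X(\lambda x)]$, so $F_{l-1}[X'(x)]=F_{l-1}[X(\lambda x)]$. By Lemma~\ref{lem.basic}.1,
\begin{equation}\label{eq.x}
F_r[X'(x)]=F_r[X(\lambda x)]\quad\text{and}\quad F_r[U_i(x)]=F_r[U_j(\lambda x)]\qquad\text{for }0\le r<\ell(x).
\end{equation}

We show by induction on $r\ge0$ that $g_r(S',x)=g_r(S,\lambda x)$ for all $x$ with $\ell(x)\ge r$. For $r=0$ this follows from item 2 of Lemma~\ref{lem.tree}. Let $\ell(x)\ge r+1$. The first entries of $g_{r+1}(S',x)$ and $g_{r+1}(S,\lambda x)$ are equal by induction. The second entries are then equal by (\ref{eq.x}) and Lemma~\ref{lem.basic}.4. For the third entries, each $y\sim_ax$ has $\ell(y)\ge r$, so $g_r(S',y)=g_r(S,\lambda y)$, and $\lambda$ maps $[x]_a$ onto $[\lambda x]_a$. This completes the induction. In particular $g_k(S',x_0)=g_k(S,u)$.

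It remains to find $d'$. We have $d\wedge j\in X(u)$. As $k\ge1$, the hypothesis gives $F_{k-1}(T,t,e)=F_{k-1}(S\proj j,u,d\wedge j)$. Hence $e\in X'(x_0)$. Put $d'(a)=i+1$ if $d(a)=j+1$, and $d'(a)=e(a)$ otherwise. Then $d'\ge e$, so $d'\in U_{i+1}(x_0)$. Lemma~\ref{lem.basic}.3, applied to each coordinate, gives $h_k(S',x_0,d')=h_k(S,u,d)$. \qed

\subsection*{Proof of Lemma~\ref{lem.forall}}

The formula $\forall_P\theta$ is over $P$ and implies $\theta$. This gives the direction from left to right.

Suppose that $\forall_P\theta$ is false at $(M,s)$. Then the characteristic formula of $(M,s)$ of depth $k$ over $P$ is consistent with $\neg\theta$. So $\theta$ is false at some $(N,t)$ with $g_k(N,t)=g_k(M,s)$. Take the frame of Lemma~\ref{lem.tree}, with $\lambda$ going to $N$ and $\lambda'$ to $M$. At $x$, give the atoms in $P$ their value at $\lambda'x$ and the other atoms their value at $\lambda x$. The graph of $\lambda'$ is a $P$-bisimulation linking $x_0$ to $s$. If $\ell(x)\ge0$, then $x$ and $\lambda x$ agree on all atoms. By induction on $r$, using item 3 of Lemma~\ref{lem.tree}, each $x$ with $\ell(x)\ge r$ agrees with $\lambda x$ on the static formulas of depth at most $r$. So $\theta$ is false at $x_0$. \qed

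\end{document}
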